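# On the Slowdown of Parallel Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The excess regret of parallel Monte Carlo Tree Search (MCTS) has been studied with the number of workers $M$ fixed and the number of rollouts tending to infinity. We fix the task instead and ask *how the number of rollouts needed to solve it grows with $M$*. For bandits the growth is linear. For trees of height $H$, we prove that the worst case is a tower of exactly $H-1$ exponentials in $M$. This holds for leaf parallelization, tree parallelization, WU-UCT and soft virtual loss, and the lower bound holds on trees that sequential UCT solves efficiently. For WU-UCT we also classify individual trees without ties: the cost is linear in $M$ if flat Monte Carlo finds the optimal leaf, and at least exponential otherwise. Finally, we show that workers who merge their trees every $\tau_{\mathrm{syn}}$ rollouts have linear cost on every tree if and only if $\tau_{\mathrm{syn}}/M\to\infty$.

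## 1 Introduction

Parallel MCTS runs many simulations at once and chooses each without knowing the outcomes of the others. Liu et al. (2020b) placed the main algorithms of this kind in one framework. They measured speedup by rollouts per unit time, and performance loss by *excess regret* over sequential UCT (Kocsis & Szepesvári, 2006). For trees with a single decision, they gave WU-UCT (Liu et al., 2020a) a regret bound of $\mathcal O(\ln n+M/\sqrt{\ln n})$.

For deeper trees they introduced the *action value gap*, which compares a parallel value estimate with the one that sequential search would reach in as many rollouts. In their experiments a large gap goes with poor performance. Their theory does not say how long a search takes to recover from such a gap, and a higher rollout rate is of little use if recovery is slow. This leads to our question: *on a fixed task, how much can adding workers delay the solution?*

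The delay can be large even with three leaves. Let the root offer a leaf worth $0.8$ and a node whose two leaves are worth $1$ and $0$. With exploration constant $c=1$, sequential UCT settles on the best leaf within $1000$ rollouts (Appendix C.2). Now run WU-UCT in batches of $2048$. The first batch gives the inner node value $0.5$ and count $1024$. That node is not entered again until $\sqrt{2\ln n/1024}\ge 0.3$, which requires $n>10^{20}$.

We determine the worst case of this slowdown at every height, identify the trees on which WU-UCT suffers from it, and find the synchronization intervals that remove it.

## 2 Preliminary: Trees, Schedules and Statistics

**Trees.** A task is a finite rooted tree $\mathbb T$ whose longest path has $H$ edges. The depth-2 task of Liu et al. (2020b) has $H=1$. Each leaf $\ell$ has mean return $\mu_\ell$. There is a unique best leaf $\ell^*$, whose mean $\mu^*$ exceeds all others by at least $\Delta>0$. An *exit* is a node off the path to $\ell^*$ whose parent is on that path.

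Every rollout runs from the root to a leaf, so we do not model incremental expansion. The $i$th rollout launched to $\ell$ returns $X_{\ell,i}\in[0,1]$. These variables are independent, and identically distributed for each leaf. Almost sure statements use the same array $(X_{\ell,i})$ for all $M$.

**Schedules.** Number the rollouts in launch order, and let $n_v(t)$ count those among the first $t$ that pass through node $v$. Rollout $t$ sees the returns of a set $S_t\subseteq\{1,\dots,t-1\}$, called its *view*. A schedule has *lag* $\lambda\in\mathbb N$ if

$$S_t=\emptyset\ \text{ for } t\le M,\qquad S_t\supseteq\{1,\dots,t-\lambda M\}\ \text{ for all } t .$$

The first $M$ rollouts form the *blind batch*. A schedule is *in order* if every view is an initial segment of the rollouts. Synchronous batches are in order with lag $1$. So are *equal durations*, meaning $S_t=\{1,\dots,t-M\}$.

**Statistics.** For rollout $t$, let $N_v$ and $Q_v$ be the number and mean return of the rollouts in $S_t$ through $v$, with $Q_v=0$ if $N_v=0$. Let $O_v=n_v(t-1)-N_v$. At each node the rollout moves to the child $v$ with the largest *index*

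$$\overline Q_v+\beta_v,\qquad \beta_v=c\sqrt{\frac{2\ln\sum_{v'}\overline N_{v'}}{\overline N_v}} .$$

Here $c>0$, the sum runs over $v$ and its siblings, and the index is infinite if $\overline N_v=0$. Ties follow a fixed ordering of the actions. For an integer $\kappa\ge1$, we consider two families of modified statistics.

- **Count rules** use $\overline Q=Q$ and $\overline N=\lceil (N+f(O))/w\rceil$, for any function with $0\le f(x)\le\kappa x$ and any integer $w\ge1$. With $w=1$, the choice $f=0$ gives tree parallelization (TreeP; Chaslot et al., 2008), or leaf parallelization (LeafP; Cazenave & Jouandeau, 2007) under synchronous batches. The choice $f(x)=x$ gives WU-UCT. A weight $w>1$ counts $w$ returns as one.
- **Soft virtual loss** (Silver et al., 2016) uses $\overline Q=(NQ-r\kappa O)/(N+\kappa O)$ and $\overline N=N+\kappa O$, where $r\ge0$. We consider it only under in-order schedules.

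Set $r=0$ for count rules and $w=1$ for virtual loss. Both families then satisfy

$$\frac{N_v}{w}\le\overline N_v\le\frac{\kappa\, n_v(t-1)}{w}+1,\qquad -r\le\overline Q_v\le Q_v,\qquad Q_v-\overline Q_v\le(1+r)\kappa\frac{O_v}{N_v}, \tag{1}$$

where the last inequality is for $N_v>0$. Under lag $\lambda$ we also have $O_v<\lambda M$.

## 3 Overview of the Main Results

Write $\exp_0(x)=x$ and $\exp_{h+1}(x)=e^{\exp_h(x)}$. The table gives the number of rollouts needed to settle on the best leaf as $M$ grows. Constants depend on the tree.

| Setting | Rollouts needed | Theorem |
|---|---|---|
| WU-UCT, flat Monte Carlo is right | $\mathcal O(M)$ | 1 |
| WU-UCT, flat Monte Carlo is wrong | at least $e^{\Omega(M)}$ | 1 |
| LeafP, TreeP, WU-UCT or soft virtual loss, worst case | $\exp_{H-1}(\Theta(M))$ | 2, 3 |
| Count rule with weight $w$, worst case | $w\exp_{H-1}(\Theta(M/w))$ | 2, 3 |
| Periodic merging with $\tau_{\mathrm{syn}}=\mathcal O(M)$, worst case | at least $\exp_{H-1}(\Omega(M))$ | 4 |
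| Periodic merging with $\tau_{\mathrm{syn}}/M\to\infty$, every tree | $\mathcal O(M)$ | 4 |

The cause is the blind batch. At a leaf, its samples estimate the right quantity. At an inner node, they estimate the value of an uninformed policy, and the count reports that estimate as precise. The logarithmic bonus needs $e^{\Omega(M)}$ visits to the parent to overcome a count of order $M$. During those visits the parent builds up a wrong value of its own, now with an exponentially large count. The same then happens one level higher.

## 4 Parallel Slowdown: Theory and Implications

### 4.1 When Is a Task Solved?

The *settling time* $T$ is the least $n_0$ such that $n_{\ell^*}(n)>n/2$ for all $n\ge n_0$. From then on, following the most visited children leads to $\ell^*$. With equal durations, the corresponding wall-clock time is about $T/M$ simulations. Thus $T=\mathcal O(M)$ is a weak requirement, saying only that wall-clock time stays bounded as workers are added.

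We also use $\mathrm{Reg}(n)=\sum_\ell(\mu^*-\mu_\ell)\,n_\ell(n)$, whose expectation is the cumulative regret of Liu et al. (2020b).

### 4.2 On Which Trees Do More Workers Hurt?

Let $\rho(v)$ be the mean return of a uniformly random descent from $v$. Flat Monte Carlo, with exact estimates, repeatedly moves to the child with the largest $\rho$. Call the leaf it reaches $\ell^\flat$.

**Theorem 1.** *Suppose the maximizing child is unique at every step toward $\ell^\flat$, and run WU-UCT with equal durations. There is $\varepsilon>0$, and almost surely there is $j_0<\infty$, such that for all large $M$ every rollout $t$ with $M+j_0<t\le e^{\varepsilon M}$ ends at $\ell^\flat$. Moreover, for all large $M$,*

$$T\le 3M\ \text{ if }\ \ell^\flat=\ell^*,\qquad\quad T\ge e^{\varepsilon M}\ \text{ if }\ \ell^\flat\ne\ell^* .$$

Over an exponentially long range of budgets, WU-UCT therefore performs just one step of policy improvement on the uniform policy.

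The bad case is common. If the four means of a complete binary tree of height $2$ are independent and uniform, it has probability $1/6$. Indeed, the best and worst leaves are siblings with probability $1/3$, and by symmetry their sum is then the smaller one with probability $1/2$.

### 4.3 How Large Can the Slowdown Be?

**Theorem 2.** *Fix $H\ge2$, the parameters $c,\kappa,r,\lambda$, and one of the two families of rules. There are constants $\varepsilon,C>0$ and a complete binary tree $\mathbb T_H$ of height $H$, with deterministic returns $1>1-\delta_H>\dots>1-\delta_1$, such that the following hold.*

*(a) Take any rule in the family, any schedule of lag $\lambda$, and any $M\ge Cw$. For some ordering of the actions,*

$$T\ \ge\ w\exp_{H-1}(\varepsilon M/w),$$

*and at most $CM$ of the first $w\exp_{H-1}(\varepsilon M/w)$ rollouts reach $\ell^*$. For WU-UCT and soft virtual loss this holds for every ordering.*

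*(b) For every ordering and all $n,h$, sequential UCT receives the return $1-\delta_h$ at most $1+2c^2\delta_h^{-2}\ln n$ times in its first $n$ rollouts.*

*For count rules, $C$, $1/\varepsilon$ and $1/\delta_H$ are at most $2^{\mathcal O(H)}$.*

Part (b) is the usual bound for a bandit with gaps $\delta_h$, and it holds from the first rollout. The tower is therefore caused by parallelization. On these trees the excess regret is at least $\delta_H(n-CM)-\mathcal O(\ln n)$ for all $n$ up to the tower.

The next theorem shows that the height of the tower is exact.

**Theorem 3.** *Fix $c,\kappa,r,\lambda$ and any tree of height $H\ge1$, with random returns allowed. Almost surely there is $C<\infty$ such that*

$$T\ \le\ w\exp_{H-1}(CM/w)$$

*for every rule in either family, every in-order schedule of lag $\lambda$, and every $M\ge w$.*

The separation is larger still if the tree may depend on $M$.

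**Corollary 1.** *Fix $\zeta\in(0,1)$. For all large $M$ there is a tree with at most $M^\zeta$ nodes on which sequential UCT has $T\le M^{\zeta}$, while WU-UCT with $M$ workers and equal durations has $T\ge\exp_{h}(\sqrt M)$ for some $h=\Omega(\ln M)$.*

### 4.4 Reconsidering the Design Principles

**Pending counts.** Liu et al. (2020b) recommend $\overline N\ge N+O$. Theorem 2 with $w=1$ covers every count rule that follows this advice, as well as those that ignore pending rollouts. The damage comes from returns that have already arrived. Once the blind batch of WU-UCT is complete, $Q_v$ is close to $\rho(v)$, whereas a sequential search of the same size is close to the best mean below $v$. Their difference is the action value gap, and Theorems 2 and 3 give the worst-case time to recover from it.

**Aggregation.** Their algorithm BU-UCT counts several returns from a newly expanded node as one. Our weight $w$ applies this idea to all returns; we do not analyze BU-UCT itself. By Theorem 2, polynomial settling time at $H=2$ already requires $w=\Omega(M/\ln M)$. By Theorem 3, $w=M$ gives $T=\mathcal O(M)$ at every height.

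This remedy multiplies the long-run regret by $w$. With two leaves returning $1$ and $0$, the good leaf is chosen at a large time $n$ only if the bad leaf has $\overline N\ge(2c^2-o(1))\ln n$. The regret is then at least $(2c^2-o(1))\,w\ln n$, against at most $1+2c^2\ln n$ for UCT.

**Other bonuses.** With the AlphaZero-type bonus $c\,(\sum_{v'}\overline N_{v'})^{1/2}/(1+\overline N_v)$, untried actions taken first, and $w=1$, the worst case is $\Theta(M^{2^{H-1}})$ (Appendix D). Wall-clock time still grows without bound in $M$ once $H\ge2$.

## 5 Theory in Practice: Synchronizing Later

The framework of Liu et al. (2020b) has one more parameter, the synchronization interval. It offers a remedy that keeps the coefficient of $\ln n$ independent of $M$.

**Algorithm design.** In $\mathrm{Sync}(b)$, each of the $M$ workers runs plain UCT on its own copy of the tree, at one rollout per round. The copies are merged after every $b$ rounds, so $\tau_{\mathrm{syn}}=bM$. A rollout sees everything up to the last merge, together with the earlier rollouts of its own worker. The case $b=1$ is LeafP, and $b=\infty$ is root parallelization. The *warm-started* variant stops merging after the first merge and continues as WU-UCT with equal durations.

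**Theorem 4.** *(a) For every $\lambda$, the lower bound of Theorem 2(a), with $w=1$, holds for $\mathrm{Sync}(b)$ whenever $b\le\lambda$.*

*(b) For every tree there are constants $b_0$ and $C$ such that, with probability tending to $1$ as $M\to\infty$, uniformly in $b\ge b_0$, $\mathrm{Sync}(b)$ satisfies*

$$T\le b_0M\qquad\text{and}\qquad \mathrm{Reg}(n)\le C(\ln n+bM)\ \text{ for all } n .$$

*The same holds for the warm-started variant.*

*(c) $\mathrm{Sync}(b(M))$ has $T=\mathcal O(M)$ with probability tending to $1$ on every tree if and only if $b(M)\to\infty$.*

A late first merge lets the workers correct their values before their counts are added together. After that, full sharing is safe. The constant $b_0$ reflects the sequential difficulty of the tree and may be large. For the asymptotic statement it need not be known, since $b=\lceil\ln M\rceil$ eventually exceeds it. The guarantee holds with high probability, and we make no claim about expected regret.

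## 6 Related Works

The closest lower bound is that of Coquelin & Munos (2007), corrected and extended to AlphaZero by Orseau & Munos (2024). They construct chains on which *sequential* UCT needs a tower of exponentials whose height grows with the depth. We borrow their step of gaining one exponential per level. Our tower grows with $M$ on a fixed tree that is easy for sequential UCT, persists under virtual loss, and has a matching upper bound.

In stochastic bandits, delay has an additive cost (Joulani et al., 2013; Lancewicki et al., 2021). Joulani et al. (2013, Theorem 6) also give a wrapper that queues returns and replays a sequential algorithm. With leaves as arms, it adds $\mathcal O(M)$ to the expected regret of UCT on any fixed tree. So delay alone does not force a tower, and an additive bound is not new in itself. Theorem 4 determines when the ordinary tree policy, which backs up every return, avoids the tower.

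Anomalous slowdowns are classical in parallel branch-and-bound (Lai & Sahni, 1984), and limits to MCTS scaling have been observed experimentally (Segal, 2010; Bourki et al., 2010). Periodic merging appears in Cazenave & Jouandeau (2007), and policy improvement by rollouts in Tesauro & Galperin (1996). Zollman (2007) showed, in a different model, that less communication can protect a group from early error. Oren et al. (2026) replace parallel visit counts by effective sample sizes. Their analysis concerns the accuracy of each iteration's evaluation rather than settling time.

## 7 Conclusion

For LeafP, TreeP, WU-UCT and soft virtual loss, each level of the tree beyond the first adds one exponential in $M$ to the worst-case settling time. Counting pending rollouts does not prevent this. Discounting all counts prevents it at the price of larger long-run regret. Postponing the first synchronization prevents it at an additive cost, with high probability.

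# Supplementary Material

Appendix A collects three lemmas. Appendices B to E prove Theorems 1 to 4 in order. A *miss* is a rollout that does not end at $\ell^*$, and $|\mathbb T|$ is the number of nodes.

## A Basic Lemmas

Let $\pi_v$ be the probability that a uniformly random descent from the root passes through $v$.

**Lemma 1 (blind batch).** *For WU-UCT and soft virtual loss, $|n_v(j)-\pi_vj|\le H$ for all $v$ and all $j\le M$.*

*Proof.* In the blind batch, untried children are taken first, and all tried children have the same $\overline Q$, namely $-r$. Once all of two or more siblings have been tried, their bonuses are strictly decreasing in $O$. So a child with the fewest launches is always chosen. Each child is then within $1$ of an equal share of its parent's count, and the errors add along a path. ∎

Let $m_v$ be the average of $\mu_\ell$ over the rollouts in the view that pass through $v$, where $\ell$ is the leaf each one reaches. For $\xi>0$ define

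$$Z=1+\sum_\ell\ \sup_{k\ge0}\Big(\Big|\sum_{i\le k}(X_{\ell,i}-\mu_\ell)\Big|-\xi k\Big).$$

**Lemma 2 (noise).** *We have $\mathbb E Z<\infty$. In an in-order view, $|Q_v-m_v|\le\xi+Z/N_v$ whenever $N_v>0$.*

*Proof.* By Hoeffding's inequality, each supremum exceeds $z>0$ with probability at most
$$\sum_{k\ge1}2e^{-2(\xi k+z)^2/k}\le2e^{-4\xi z}\sum_{k\ge1}e^{-2\xi^2k}.$$
An in-order view contains an initial segment of the returns of each leaf. Summing over the leaves below $v$ gives the second claim. ∎

**Lemma 3 (staying on the optimal path).** *Let $\xi\le\Delta/8$ and $C_0=c^2/\xi^2$. Suppose $\overline Q=Q$ and $\overline N$ is $N$ or $N+O$. Suppose also that at most a fraction $\xi$ of $S_t$ are misses, and that every child $v$ of a node on the optimal path has $N_v>0$ and $|Q_v-m_v|\le2\xi$. Then rollout $t$ can enter an exit $a$ only if $\overline N_a\le C_0\ln t$.*

*Proof.* Let $B$ be the sibling of $a$ on the optimal path. Every rollout reaching $\ell^*$ passes through $B$, so at most a fraction $\xi$ of the seen rollouts through $B$ are misses. Hence $Q_B\ge\mu^*-3\xi$, whereas $Q_a\le\mu^*-6\xi$. Entering $a$ requires $\beta_a\ge3\xi$, and $\sum_{v'}\overline N_{v'}\le t$ gives the bound. ∎

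## B Proof of Theorem 1

Let $8\xi$ be the minimum of $\Delta$ and of the margins in $\rho$ by which the nodes on the path to $\ell^\flat$ beat their siblings. Put $\varepsilon=\xi^2\min_v\pi_v/(4c^2)$.

By Lemma 1 there is $j_0$, depending on $Z$ but not on $M$, with the following property. For $j_0\le j\le M$, the first $j$ rollouts give every node at least $Z/\xi$ visits, and their average leaf mean is within $\xi/2$ of $\rho(v)$. For large $M$, adding up to $j_0$ arbitrary rollouts to the whole blind batch moves each average by at most $\xi/2$.

We use induction on $t\in(M+j_0,e^{\varepsilon M}]$. The view of rollout $t$ contains at least $j_0$ blind rollouts. If it contains anything else, it consists of the whole blind batch, at most $j_0$ arbitrary rollouts, and rollouts that end at $\ell^\flat$.

The function $\rho$ is nondecreasing along the path to $\ell^\flat$, so $\mu_{\ell^\flat}\ge\rho(v)$ for each $v$ on that path. For such a $v$ and any sibling $a$, Lemma 2 gives

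$$Q_v\ge\rho(v)-3\xi,\qquad Q_a\le\rho(a)+3\xi\le\rho(v)-5\xi .$$

Also $\overline N_a\ge\pi_aM/2$ for large $M$, so $\beta_a\le\xi$. Thus rollout $t$ ends at $\ell^\flat$, which completes the induction.

If $\ell^\flat\ne\ell^*$, it follows that $T\ge e^{\varepsilon M}$ for large $M$.

If $\ell^\flat=\ell^*$, there are at most $M+j_0$ misses up to time $e^{\varepsilon M}$. For later $t$, the number of misses is at most $M+j_0+|\mathbb T|(1+C_0\ln t)$. This follows by induction from Lemma 3, because that quantity is at most $\xi(t-M)=\xi|S_t|$ for all $t>e^{\varepsilon M}$ when $M$ is large. Hence $T\le3M$. ∎

## C Proof of Theorem 2

Let $s_H,\dots,s_0=\ell^*$ be a path from the root of the complete binary tree, and let $a_h$ be the other child of $s_h$. The leaf $s_0$ returns $1$, and every leaf in the subtree of $a_h$ returns $1-\delta_h$. Set

$$p=2^{-H-1},\qquad \delta_1=\frac{\min(1,c)}{1024},\qquad \alpha=p\delta_1,\qquad \delta_h=\frac{\alpha}{4K}\,1024^{1-h}\quad(h\ge2).$$

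For count rules take $K=3\lambda$. For virtual loss put $\eta=\alpha/(4\kappa(1+r))$ and $\theta=\eta/(4\lambda)$, and take an integer $K\ge3\lambda$ with

$$\frac p{2\lambda}\Big(\frac{K-\lambda}{2\lambda}\Big)^\theta>\frac\lambda\eta. \tag{2}$$

### C.1 The Parallel Lower Bound

The paths of the blind batch do not depend on the returns, so some leaf position receives at least $2^{-H}M$ of them. Order the actions so that this position is $a_1$. For WU-UCT and virtual loss, Lemma 1 gives every node at least $pM$ blind rollouts under any ordering, provided $M\ge H/p$. In all cases $a_1$ receives at least $pM$.

Define

$$g=\frac{\delta_H}{1+\kappa},\qquad \varepsilon_0=\frac{g^2}{8c^2K},\qquad k_1=KM,\qquad k_{h+1}=\big\lceil w\,e^{\varepsilon_0k_h/w}\big\rceil .$$

We take $M/w$ large enough that

$$M\ge \frac Hp,\qquad e^{\varepsilon_0k_1/(2w)}\ge\max\Big(\kappa+2,\frac2{\varepsilon_0}\Big),\qquad k_{h+1}\ge8k_h,\qquad k_2\ge\frac{2(1+r)\kappa\lambda M}{\delta_H},$$

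and, for virtual loss, $\eta M\ge1$. For count rules, $1/\varepsilon_0$ and $1/\delta_H$ are $2^{\mathcal O(H)}$, so a threshold of $2^{\mathcal O(H)}$ on $M/w$ suffices.

Fix $1\le h<H$. Write $B=s_h$ and $A=a_{h+1}$, and let $P=s_{h+1}$ be their parent.

**Step 1: a large bonus needs many visits to the parent.** Suppose $n_B(t-1)\ge k\ge2\lambda M$ and $\beta_B\ge g$ for rollout $t$. Then $N_B\ge k/2$, and (1) gives $\ln(\kappa n_P(t-1)/w+2)\ge g^2k/(4c^2w)$. Since $y^2-2\ge\kappa y$ for $y\ge\kappa+2$, we obtain

$$n_P(t-1)\ge w\,e^{K\varepsilon_0k/w}. \tag{3}$$

**Step 2: the first barrier.** *If rollout $t^*$ enters $B$ with $n_B(t^*-1)=k_1$, then $n_P(t^*-1)\ge k_2$.*

Suppose not. Consider any rollout $t\le t^*$ that enters $B$ with $n_B(t-1)\ge2\lambda M$. By (3), it has $\beta_B<g$. Its view contains the blind batch, so $Q_B\le1-\alpha M/N_B$. Moreover $\lambda M\le N_B\le KM$, and both $\delta_{h+1}$ and $(1+\kappa)g$ are at most $\alpha/(4K)$. Provided $N_A>0$, it follows that

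$$Q_A-Q_B-(1+\kappa)\beta_B\ \ge\ \frac{\alpha M}{2N_B}. \tag{4}$$

*Count rules.* The $(\lambda M+1)$th rollout to enter $B$ sees the first one, so it gives $B$ a finite index. Hence $A$ had been entered before it. Rollout $t^*$ comes at least $\lambda M$ launches later and therefore has $N_A>0$. Since $\overline Q=Q$, inequality (4) contradicts its choice of $B$.

*Virtual loss.* Here $N_A\ge pM$, but the penalty on $A$ can push rollouts into $B$ despite (4). We show that this makes $A$ grow polynomially faster than $B$, until the penalty is too small to matter.

Put $x_v=O_v/N_v$. Then $\overline Q_v+r=(Q_v+r)/(1+\kappa x_v)$ and $x_B\le1$. Because rollout $t$ chooses $B$, (4) gives

$$\frac{1+\kappa x_B}{1+\kappa x_A}\le\frac{Q_B+r+(1+\kappa)\beta_B}{Q_A+r}\le1-\frac{\alpha M}{2(1+r)N_B}.$$

Thus $x_A-x_B\ge2\eta M/N_B$. As $\eta M\ge1$,

$$\frac{O_A}{N_A}\ge\frac{O_B+1+\eta M}{N_B}. \tag{5}$$

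Write $S_t=\{1,\dots,\sigma\}$, where $M\le\sigma<t$. Adding $1$ to both sides of (5) yields

$$\frac{n_A(t)}{n_A(\sigma)}\ge\frac{n_B(t)}{n_B(\sigma)}\Big(1+\frac{\eta M}{n_B(t)}\Big).$$

Since $n_B(t)-n_B(\sigma)\le\lambda M\le n_B(\sigma)$,

$$\ln\Big(1+\frac{\eta M}{n_B(t)}\Big)\ge\frac{\eta M}{4n_B(\sigma)}=\theta\,\frac{\lambda M}{n_B(\sigma)}\ge\theta\ln\frac{n_B(t)}{n_B(\sigma)} .$$

So the potential $\Phi(t)=n_A(t)/n_B(t)^{1+\theta}$ satisfies $\Phi(t)\ge\Phi(\sigma)$.

Strong induction now gives $\Phi(t)\ge pM/(2\lambda M)^{1+\theta}$ for all $M\le t\le t^*$. If $n_B(t)\le2\lambda M$, this is immediate. Otherwise, either rollout $t$ avoids $B$ and $\Phi(t)\ge\Phi(t-1)$, or it enters $B$ and $\Phi(t)\ge\Phi(\sigma)$.

Apply this bound at the end of the view of $t^*$, where $N_B\ge(K-\lambda)M$. By (2),

$$\frac{N_A}{N_B}\ge\frac p{2\lambda}\Big(\frac{K-\lambda}{2\lambda}\Big)^\theta>\frac\lambda\eta .$$

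But (5) and $O_A\le\lambda M$ give $N_A/N_B\le\lambda/\eta$. This contradiction proves Step 2 at every level $h$.

**Step 3: one exponential per level.** Let $t_h$ be the $(k_h+1)$th rollout through $s_h$, with $t_h=\infty$ if there is none. We show that $t_{h+1}\le t_h$ for $1\le h<H$. For $h=1$ this is Step 2.

Let $h\ge2$, and assume $t_h\le t_{h-1}$ and $t_h<\infty$. Rollout $t_h$ has $N_B\ge k_h/2\ge4k_{h-1}$. At most $k_{h-1}$ of these seen rollouts entered $s_{h-1}$, and the rest returned $1-\delta_h$. Hence $\overline Q_B\le1-\frac34\delta_h$.

The count of $B$ passed $k_1$ earlier, so Step 2 at level $h$ gives $N_A\ge k_2-k_1-\lambda M\ge k_2/2$. By (1), $\overline Q_A\ge1-\delta_{h+1}-\delta_H$. The choice of $B$ therefore requires
$$\beta_B\ge\tfrac34\delta_h-2\delta_{h+1}\ge g.$$
Now (3) with $k=k_h$ gives $n_P(t_h-1)\ge k_{h+1}$, so $t_{h+1}\le t_h$.

**Step 4: conclusion.** Every rollout passes through the root, so $t_1\ge t_H=k_H+1$. At most $KM\le k_H/2$ of the first $k_H$ rollouts reach $\ell^*$, and so $T>k_H$.

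The numbers $z_h=\varepsilon_0k_h/(2w)$ satisfy $z_{h+1}\ge(\varepsilon_0/2)e^{2z_h}\ge e^{z_h}$. Thus $k_H\ge wz_H\ge w\exp_{H-1}(\varepsilon M/w)$ with $\varepsilon=\varepsilon_0K/2$. This proves (a). ∎

### C.2 The Sequential Upper Bound

Let $R_h(n)$ be the sum of $1-\text{return}$ over the first $n$ visits of sequential UCT to $s_h$. Put $L=2c^2\ln(n+1)$. We prove by induction on $h$ that

$$R_h(n)\le\tfrac12\sqrt{Ln}\qquad\text{for all } n\ge1 . \tag{6}$$

The case $h=0$ is trivial. For $1\le j\le h$, consider the last entry into $a_j$ among these $n$ visits. Let $e_j$ and $d_j$ be the counts of $a_j$ and $s_{j-1}$ just before it, with $e_j=0$ if there is no entry. Then $R_h(n)\le\sum_j\delta_j(e_j+1)$.

If $e_j\ge1$, then $d_j\ge1$, because untried children go first. Put $L'=2c^2\ln(e_j+d_j)$, which lies between $2c^2\ln(d_j+1)$ and $2c^2\ln n$. By (6) for $j-1$, the index of $s_{j-1}$ was at least $1+\frac12\sqrt{L'/d_j}$. Therefore

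$$\delta_j\le\sqrt{L'}\Big(\frac1{\sqrt{e_j}}-\frac1{2\sqrt{d_j}}\Big). \tag{7}$$

In particular $e_j\le2c^2\delta_j^{-2}\ln n$.

For every real $z$ we have $z-z^2/2\le\frac25\cdot\frac{4+3z}5\le\frac25\sqrt{1+z^2}$. Taking $z=\sqrt{e_j/d_j}$ in (7) gives $\delta_je_j\le\frac25\sqrt{Ln}$. Combining the two bounds with $e_j\le n$,

$$\delta_je_j\le\sqrt{Ln}\,\min\Big\{\frac25,\ y_j,\ \frac1{y_j}\Big\},\qquad y_j=\delta_j\sqrt{n/L}.$$

Consecutive $y_j$ differ by a factor of at least $1024$, so at most one lies in $[1/32,32)$. The minima therefore sum to at most $\frac25+\frac2{32}\cdot\frac{1024}{1023}<0.47$. Also $\sum_j\delta_j\le c/1023<0.001\sqrt{Ln}$. This proves (6). The bound on $e_j$ with $h=H$ is (b). ∎

**The example of Section 1.** In $k$ visits to the inner node, sequential UCT takes the zero leaf at most $\min\{\lceil k/2\rceil,1+2\ln k\}$ times. This is at most $\sqrt{2k\ln(k+1)}$, by the first bound for $k\le5$ and the second for $k\ge6$. So the inner node has index at least $1$ once the $0.8$ leaf has been tried, and that leaf is taken at most $1+50\ln n$ times. There are at most $2+52\ln n$ misses, which is less than $n/2$ for $n\ge1000$.

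**Proof of Corollary 1.** Take $H=\lfloor\gamma\ln M\rfloor$, with $\gamma>0$ so small that $2^{H+1}$, $C$, $1/\varepsilon$ and $1/\delta_H$ are all at most $M^{\zeta/3}$. By (b), sequential UCT has at most $H+4c^2M^{2\zeta/3}\ln n$ misses. For large $M$ this is less than $n/2$ whenever $n\ge M^\zeta$. Part (a) applies with $\varepsilon M\ge\sqrt M$. ∎

## D Proof of Theorem 3

Put $\xi=\Delta/8$, and write $s_0=\ell^*,s_1,\dots$ for the optimal path read upward. Constants in this appendix may depend on the tree, on $c,\kappa,r,\lambda,Z$, and on $\omega$ below. They do not depend on $M$, $w$, $f$ or the schedule.

**Claim.** *For each $h\ge1$ on the path and each $\omega\in(0,1)$ there is a constant $C$ such that, whenever $n:=n_{s_h}(t)\ge w\exp_{h-1}(CM/w)$, at most $\omega n$ of these rollouts are misses.*

The claim at the root with $\omega=1/3$ is the theorem.

Let $a$ be an exit with parent $s_h$, and let $B=s_{h-1}$. If $N_a\ge Z/\xi$ and $\beta_a\le\xi$, Lemma 2 bounds the index of $a$ by $\mu^*-5\xi$. By (1) and $O_a<\lambda M$, the number of entries into $a$ up to time $t$ at which one of these two conditions fails is

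$$\mathcal O\big(M+w\ln(2+n/w)\big). \tag{8}$$

Every other entry into $a$ requires the index of $B$ to be at most $\mu^*-5\xi$. Call a rollout through $s_h$ *low* if the index of $B$ is that small. By (1), a rollout with $\beta_B>1+r$ is not low. It remains to count the low rollouts.

**The case $h=1$.** If $N_B\ge Z/\xi$ and $Q_B-\overline Q_B\le\xi$, the index of $B$ is at least $\mu^*-3\xi$. So each low rollout is of one of three kinds.

1. $N_B<Z/\xi$ and $O_B=0$. Then $\overline N_B$ is bounded, while $\sum_{v'}\overline N_{v'}\ge(n_{s_1}-\lambda M)/w$. As $M\ge w$, we have $\beta_B>1+r$ after $\mathcal O(M)$ visits to $s_1$.
2. $N_B<Z/\xi$ and $O_B\ge1$.
3. The rule is virtual loss, $N_B\ge1$, and $(1+r)\kappa O_B>\xi N_B$. Then $N_B=\mathcal O(M)$. After time $(\lambda+1)M$, Lemma 1 gives $N_B\ge\max\{1,\pi_BM-H\}\ge\pi_BM/(H+1)$, and hence $O_B=\Omega(M)$.

Any rollout at least $\lambda M$ launches later sees a count of at least $N_B+O_B$ at $B$. So a sequence of rollouts of kind 2, or of kind 3, spaced at least $\lambda M$ apart has bounded length. There are thus $\mathcal O(M)$ low rollouts in all. Together with (8), this proves the claim for $h=1$.

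**The case $h\ge2$.** Let $W=w\exp_{h-2}(CM/w)\ge CM$ be the threshold for $h-1$ and the fraction $\min\{\omega/2,\xi\}$. Enlarge $C$ so that $N_B\ge W$ implies $Z/N_B\le\xi$ and $Q_B-\overline Q_B\le\xi$.

Suppose $N_B\ge W$. The view is an initial segment, so the induction hypothesis gives $m_B\ge\mu^*-\xi$. Then $\overline Q_B\ge\mu^*-4\xi$, and the rollout is not low.

Suppose $N_B<W$. Then $\overline N_B=\mathcal O(W/w)$, so $\beta_B>1+r$ once $n_{s_h}\ge\lambda M+we^{C'W/w}$ for a constant $C'$.

Hence at most $1+\lambda M+we^{C'W/w}$ rollouts are low. With (8) and $M/w\ge1$, the exits of $s_h$ receive at most $\omega n/2$ rollouts once $n\ge w\exp_{h-1}(C''M/w)$, for a large constant $C''$. At least $n/2\ge W$ rollouts then enter $B$, and at most a fraction $\omega/2$ of those are misses. ∎

**The AlphaZero-type bonus.** Take $w=1$ and the bonus of Section 4.4. Lemma 1 is unchanged, and the form of the bonus enters the proofs of Theorems 2(a) and 3 in only three places.

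- Inequality (3) becomes $n_P(t-1)=\Omega(k^2)$. Steps 2 and 3 then hold with $k_{h+1}=\lceil\varepsilon_0k_h^2\rceil$ for a small constant $\varepsilon_0$.
- The bound (8) becomes $\mathcal O(M+\sqrt n)$.
- The condition $\beta_B>1+r$ holds once $n_{s_h}\ge\lambda M+C'(1+\overline N_B)^2$.

Both recursions now square the count at each level, which gives $\Theta(M^{2^{H-1}})$.

## E Proof of Theorem 4

**(a)** $\mathrm{Sync}(b)$ is the count rule with $f=0$ and $w=1$ under a schedule of lag $b\le\lambda$. Theorem 2(a) does not require count rules to run in order, so it applies.

**(b)** Put $\xi=\Delta/8$. Give each worker its own independent array of returns, which does not change the law of the process. Let $Z_i$ be the variable of Lemma 2 for worker $i$. Every view contains an initial segment of each worker's rollouts, so

$$|Q_v-m_v|\le\xi+\frac{\sum_iZ_i}{N_v}. \tag{9}$$

Let $q=\max\{2\,\mathbb EZ/\xi,\ C_0\}$, with $C_0$ as in Lemma 3.

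*Before the first merge.* The workers follow independent runs of sequential UCT, each of which we may imagine continued forever. By the claim of Appendix D with $M=w=1$, the fraction of misses in such a run tends to $0$ almost surely. The bonuses along the optimal path therefore tend to $0$. Every exit is visited infinitely often, since otherwise its index would tend to infinity and its sibling on the optimal path would no longer be chosen.

Let $Y_i$ be the supremum over $j\ge b_0$ of the fraction of misses among the first $j$ rollouts of run $i$. For large $b_0$ we have $\mathbb EY_i\le\xi/8$. Also, with probability at least $3/4$, the first $b_0$ rollouts of a run visit every child of every node on the optimal path at least $2q$ times.

By the law of large numbers, the following event has probability tending to $1$, and it does not depend on $b$:

- $\sum_iZ_i\le2M\,\mathbb EZ$;
- $\sum_iY_i\le\xi M/4$;
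- at least half the runs have the visit property just described.

We work on this event. For $b_0M\le n\le bM$, each worker has made between $b_0$ and $2n/M$ rollouts, so there are at most $\xi n/2$ misses. At $n=bM$ there are at most $\xi bM/4$. After the first merge, every child $v$ of a node on the optimal path has $N_v\ge qM$ in every view. By (9), $|Q_v-m_v|\le2\xi$ from then on.

*After the first merge.* We show by induction on $t$ that, for $kbM<t\le(k+1)bM$ with $k\ge1$, the first $t$ rollouts include at most $\xi kbM$ misses. The views in this range have size at least $kbM$. So the induction hypothesis makes Lemma 3 applicable to every rollout in $(bM,t]$.

Consider an exit $a$ entered during $(bM,t]$, and the last period between merges in which this happened. By Lemma 3, its merged count at the start of that period lies between $qM$ and $C_0\ln t$. Within the period, each worker enters $a$ at most $b$ times, and also at most $1+C_0\ln t-qM\le1+C_0\ln(t/M)$ times. The number of misses after the first merge is therefore at most

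$$|\mathbb T|\Big(C_0\ln t+M\min\{b,\ 1+C_0\ln(t/M)\}\Big). \tag{10}$$

Since $t/M\le2kb$, this is at most $|\mathbb T|M\,(1+C_0+2C_0\ln(2kb))$. For large $b_0$, that is at most $\xi kbM/2$, which closes the induction.

Thus fewer than half the rollouts are misses at every time $n\ge b_0M$, and $T\le b_0M$. Each miss costs at most $1$, so (10) gives $\mathrm{Reg}(n)\le bM+|\mathbb T|(C_0\ln n+bM)$.

*The warm-started variant.* For $t>bM$ the view is $\{1,\dots,\max(bM,t-M)\}$, of size at least $t/2$, and $\overline N_a=n_a(t-1)$. By induction with Lemma 3, the number of misses is at most
$$\frac{\xi bM}{4}+|\mathbb T|(1+C_0\ln t)\le\frac{\xi t}{2}$$
for large $M$. Both conclusions follow.

**(c)** If $b(M)\to\infty$, apply (b). Otherwise there is $\lambda$ with $b(M)\le\lambda$ for infinitely many $M$. The tree $\mathbb T_2$ has finitely many action orderings. By (a), one of them has $T\ge e^{\varepsilon M}$ for infinitely many $M$. ∎
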